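\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LX}{\mathcal{L}_X}
\newcommand{\LY}{\mathcal{L}_Y}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}

\title{Relative error of the diffusion approximation for switching times of Moran dynamics and other population processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study density-dependent Markov chains of population size $N$, in any dimension, with smooth rates, nondegenerate noise and a confining drift. Suppose that after a time of order $T$ the diffusion approximation can distinguish at most $K$ initial states, and that its mean switching times into a trapping region are at most $e^{L/2}$, where $L\ge\log N$. We prove that, up to a bounded additive term, it gives the mean switching times of the chain with relative error $O(K^2L\sqrt{(L+T)/N})$, provided that this is small. Neither reversibility nor a quasipotential is used. For bounded $K$ and $T\le N^{1/3}$, the error vanishes on all timescales $\exp(o(N^{1/3}))$. A threshold-crossing example shows that the underlying inequality is sharp at this scale. We also bound $K$ and $T$ near systems whose recurrent orbits are finitely many hyperbolic cycles and equilibria that are hyperbolic or have one degenerate direction of finite order. For Moran dynamics with mutation and any number of strategies, this justifies the diffusion approximation uniformly through a saddle-node bifurcation of such a system, for switching times up to $\exp(N^\alpha)$ with $\alpha<1/3$.
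\end{abstract}

\section{Introduction}

A population of size $N$ that evolves by single births and deaths, as in the Moran process and its game-theoretic versions~\cite{Moran,Nowak}, is a Markov chain on a lattice of mesh $1/N$. It has long been customary to replace such a chain by the diffusion with the same drift and covariance, that is, to replace the Master equation by a Fokker--Planck equation. Kurtz~\cite{Kurtz} justified this on bounded time intervals.

When the limiting ODE has several attractors, one mainly wants to know how long the population takes to switch between them and where it spends its time. Bounded time intervals say nothing about this. On the scale $e^{cN}$ the diffusion generally gives the wrong exponent~\cite{HGTT,DSS}. Nevertheless, formal expansions and simulations often find it very accurate near a bifurcation or under weak selection~\cite{AM,BS}. DeVille and Galiardi~\cite{DG} met a striking instance in the two-strategy Moran process with mutation. Their asymptotic formulas for the chain and for the diffusion were numerically indistinguishable, even near the bifurcation, where both formulas missed the simulated switching time. This suggests comparing the two processes directly, without computing the switching time of either.

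The closest rigorous comparisons that we know of concern a single stable equilibrium. Barbour~\cite{B76} and Pardoux~\cite{Pardoux} studied exit from its shrinking neighborhoods. Prodhomme~\cite{Prod} coupled the chain with its Gaussian approximation in the basin of such an equilibrium for times $\exp(o(\sqrt N))$, and recovered the logarithm of these exit times. Relative error bounds in the style of Cram\'er's theorem are available for normal approximation~\cite{FK}, and for the stationary distribution of a one-dimensional queue~\cite{BDF}. In another direction, Eyring--Kramers formulas~\cite{BR,EK} describe passage over a fixed nondegenerate saddle. That is the regime in which the chain and the diffusion generally disagree.

In this paper we compare the two processes in any dimension and with any number of wells. We assume smooth rates, nondegenerate noise and a confining drift. The phase portrait enters only through two numbers: after a time of order $T$, the diffusion should distinguish at most $K$ initial states. One may think of $K$ as the number of wells and of $T$ as the relaxation time inside a well. We show that the error accumulated by an exponential time of mean $e^L\ge N$ is at most of order
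\[
K^2L\sqrt{(L+T)/N},
\]
so it grows only like a power of the \emph{logarithm} of the elapsed time. When this quantity is small, it also bounds the relative error of long mean switching times and of small stationary probabilities, as long as switching and mixing occur on the timescale considered. We then estimate $K$ and $T$ for a class of systems which includes every two-strategy Moran process with positive payoffs and mutation probabilities.

The proof begins with the generator comparison of Stein's method~\cite{B90,Gurvich}, applied to a resolvent; see~\cite{LMS} for the use of resolvents in metastability. The usual estimate multiplies the error per unit time by the length of the time interval. We instead bound the error per unit time by the increment of a bounded approximate martingale, and show that these increments have a small sum. Our model is O'Cinneide's theorem~\cite{OC} that small relative changes in the transition probabilities of a finite chain cause small relative changes in its stationary law, however slowly it mixes.

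\section{Model}

\subsection{Definition}

Fix a finite set $J\subset\mathbb Z^d$ and smooth rates $\beta_\ell:\R^d\to[0,\infty)$, $\ell\in J$. Put $b=\sum_\ell\beta_\ell\,\ell$ and $a=\sum_\ell\beta_\ell\,\ell\ell^{\mathsf T}$. We assume that the rates and their derivatives up to order six are bounded by a constant $A$, and that $a\ge A^{-1}I$. The chain $X$ and the diffusion $Y$ have generators
\begin{equation}
\LX f(x)=N\sum_{\ell\in J}\beta_\ell(x)\big(f(x+\ell/N)-f(x)\big),\qquad
\LY f=b\cdot\nabla f+\frac1{2N}\,a:\nabla^2f .
\end{equation}
We write $P_t$ for the semigroup generated by $\LY$ on $\R^d$.

A \emph{trapping region} is a set $\{\phi\le0\}$, where $\phi$ is smooth with bounded derivatives, $\{\phi\le2\}$ is compact, and $b\cdot\nabla\phi\le-1$ on $\{|\phi|\le2\}$. Every smooth compact domain on whose boundary $b$ points strictly inward has this form. We fix a trapping region $\Omega=\{\phi\le0\}$ and put $\Omega_j=\{\phi\le j\}$.

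To allow for boundary conditions, $X$ and $Y$ may be modified in any strong Markov way outside $\Omega_2$. For some statements we need the following return condition.
\begin{itemize}
\item[(R)] From every state, both processes reach $\Omega$ in mean time at most $A$.
\end{itemize}

Unless stated otherwise, constants $C,c,\varepsilon_0>0$ depend only on $d$, $J$, $A$ and the functions defining the trapping regions. We use one standard consequence of the exponential martingale inequality and Gronwall's lemma. On a fixed time interval, either unmodified process stays within a fixed distance of the solution of $\dot x=b(x)$, except with probability $Ce^{-cN}$. Iterating gives, for either process,
\begin{equation}\label{eq:trap}
\sup_{x\in\Omega}\PP_x(\text{leave $\Omega_1$ by time }t)+\sup_{x\in\Omega_1}\PP_x(\text{leave $\Omega_2$ by time }t)\le C(1+t)e^{-cN}.
\end{equation}

\subsection{Parameter regimes}

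Let $\zeta_T$ denote an independent exponential time with mean $T$. The \emph{overlap} of two probability measures is the mass of their minimum, which is one minus their total variation distance.

\begin{definition}
Let $K\in\mathbb N$ and $T\ge1$. The diffusion has \emph{memory $(K,T)$} if among any $K+1$ points of $\Omega_1$ there are two, $y$ and $y'$, such that the laws $\E P_{\zeta_T}(y,\cdot)$ and $\E P_{\zeta_T}(y',\cdot)$ have overlap at least $1/K$.
\end{definition}

Throughout, $N\ge2$, $L\ge\log N$, and
\begin{equation}\label{eq:eps}
\varepsilon=K^2L\sqrt{\frac{L+T}{N}} .
\end{equation}
A smooth function $f:\R^d\to[e^{-L},1]$ is \emph{admissible} if $|\nabla^jf|\le(NL)^{j/2}f$ for $j=1,2,3$. Such a function may vary on the scale $(NL)^{-1/2}$, which is finer than the typical fluctuation $N^{-1/2}$.

\subsection{Results}

Given admissible functions $k$ and $g$, stop each process at the state-dependent rate $k$, and call the stopping time $\tau_k$. Set
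\[
u_X(x)=\E_x\,g(X_{\tau_k}),\qquad u_Y(x)=\E_x\,g(Y_{\tau_k}).
\]

\begin{theorem}\label{thm:main}
Suppose that the diffusion has memory $(K,T)$ and that $\varepsilon\le\varepsilon_0$. Then for all admissible $k,g$ and every state $x\in\Omega$ of the chain,
\begin{equation}\label{eq:main}
|u_X(x)-u_Y(x)|\le C\varepsilon\;\E_x\big[(g+u_Y)(X_{\tau_k})\big].
\end{equation}
\end{theorem}

The right side is at most $2C\varepsilon$. Its finer form gives relative errors.

\begin{theorem}\label{thm:switch}
Assume (R), memory $(K,T)$ and $\varepsilon\le\varepsilon_0$. Let $\Gamma\subset\Omega$ be a trapping region, with hitting times $\tau^X_\Gamma$ and $\tau^Y_\Gamma$, and let $x\in\Omega$ be a state of the chain.
\begin{enumerate}[(a)]
\item If $\sup_y\E_y\tau^Y_\Gamma\le e^{L/2}$, then
\[
\big|\E_x\tau^X_\Gamma-\E_x\tau^Y_\Gamma\big|\le C\varepsilon\,\E_x\tau^Y_\Gamma+C .
\]
\item For $e^{-L}\le\lambda\le1/2$, we have $|\E_xe^{-\lambda\tau^X_\Gamma}-\E_xe^{-\lambda\tau^Y_\Gamma}|\le C(\varepsilon+\lambda)$.
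\item Suppose that $Y$ has a stationary law $\pi_Y$ and total variation mixing time at most $e^L$. Then $|\pi_X(g)/\pi_Y(g)-1|\le C\varepsilon$ for every stationary law $\pi_X$ of the chain and every admissible $g$.
\end{enumerate}
\end{theorem}

If $K$ is bounded and $T\le N^{1/3}$, then $\varepsilon\to0$ whenever $L=o(N^{1/3})$. In Theorem~\ref{thm:main} this range cannot be enlarged.

\begin{proposition}\label{prop:sharp}
There is a one-dimensional model with memory $(2,4\log N)$, for large $N$, with the following property. For every $\nu>0$ and $L=7\nu^2N^{1/3}$, there is an admissible $k$ such that $\E_0\tau_k^X/\E_0\tau_k^Y\to e^{-\nu^3/3}$. For small $\nu$ and $g=e^{-L}/k$, the two sides of~\eqref{eq:main} at $x=0$ are of the same order.
\end{proposition}

The memory can often be read off from the ODE. Recall that a point is \emph{chain recurrent}~\cite{Conley} if, for each $r>0$, it lies on a periodic pseudo-orbit of the time-one map with errors less than $r$.

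\begin{theorem}\label{thm:memory}
Let the rates depend smoothly on a finite-dimensional parameter $\vartheta$, with the same $A$ and $\Omega$, and let $m\ge2$. Assume the following at $\vartheta=\vartheta_0$.
\begin{itemize}
\item[$(\mathrm H_m)$] The chain recurrent set in $\Omega_2$ consists of finitely many equilibria and hyperbolic periodic orbits. Each equilibrium is hyperbolic, or has an eigenvalue with positive real part, or has a one-dimensional center manifold on which the vector field vanishes to order at most $m$.
\end{itemize}
Then for all $\vartheta$ in a neighborhood of $\vartheta_0$ and all large $N$, the diffusion has memory $(K,T)$ with
\[
K\le C(\log N)^d,\qquad T=CN^{(m-1)/(m+1)} .
\]
If all the equilibria are hyperbolic, one can take $T=C\log N$. The constants depend on the family but not on $\vartheta$.
\end{theorem}

Saddle-node and transcritical points have $m=2$. Pitchfork and cusp points have $m=3$.

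\subsection{Connection to Moran dynamics}

Take $n$ strategies, a payoff matrix $M$ with positive entries, and a stochastic mutation matrix $Q$ with positive entries. When the frequencies are $x$, an offspring has type $j$ with probability
\[
p_j(x)=\frac{\sum_ix_i(Mx)_iQ_{ij}}{x\cdot Mx},
\]
and it replaces a uniformly chosen individual. With time measured in generations, the jump $(e_j-e_i)/N$ has rate $Nx_ip_j(x)$, and $b(x)=p(x)-x$. The case $n=2$, $Q_{12}=Q_{21}=\mu$ is the model of~\cite{DG}.

Here $d=n-1$, and $a$ is nondegenerate inside the simplex. Put $\phi=-\sum_i\log x_i-R$. Since $p_i\ge\min Q$, we have $b\cdot\nabla\phi=n-\sum_ip_i/x_i\le-1$ on $\{\phi\ge-2\}$ when $R$ is large. We extend $\phi$ and the rates from a neighborhood of $\Omega_2$ to $\R^d$, and regard the true process as a modification outside $\Omega_2$.

For large $R$ and $N$ the chain satisfies (R), by the law of large numbers and the inequality $b_i\ge\min Q-x_i$. For the diffusion we take any boundary rule satisfying (R). Examples are restarting at the barycenter and, for $n=2$, the reflection used in~\cite{DG}. Theorems~\ref{thm:switch} and~\ref{thm:memory} now give the following.

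\begin{corollary}\label{cor:moran}
Suppose that $(\mathrm H_m)$ holds for $(M_0,Q_0)$, and that $\Gamma\subset\Omega$ is a trapping region for these parameters. Let $L=2\log(N+\sup_y\E_y\tau_\Gamma^Y)$ and
\[
\varepsilon'=(\log N)^{2(n-1)}\,L\,N^{-1/(m+1)} .
\]
Uniformly for $(M,Q)$ near $(M_0,Q_0)$ and states $x\in\Omega$, if $\varepsilon'$ is sufficiently small then
\[
\E_x\tau_\Gamma^X=(1+O(\varepsilon'))\,\E_x\tau_\Gamma^Y+O(1).
\]
\end{corollary}

For two strategies the hypothesis $(\mathrm H_3)$ always holds, because $b$ is a nonzero polynomial of degree at most three divided by a positive function. Moreover $(\mathrm H_2)$ holds unless $b$ has a triple zero. At parameter distance $h$ from a generic saddle-node, the quadrature formula in~\cite{DG} gives $L=O(Nh^{3/2}+\log N)$ for escape from the shallow well. The corollary therefore covers $h\le N^{-\alpha}$ for each $\alpha>4/9$. This includes the whole window $h=O(N^{-2/3})$ in which Laplace's method breaks down.

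\section{Bifurcation Analysis}

In this section we prove Theorem~\ref{thm:memory}. The diffusion is unmodified, and all estimates are uniform for $\vartheta$ near $\vartheta_0$. Put $T_*=N^{(m-1)/(m+1)}$, or $T_*=\log N$ in the hyperbolic case. We construct a set $S$ with two properties:
\begin{enumerate}[(i)]
\item for any fixed $c_0>0$, it is covered by $n_S=O((\log N)^d)$ balls of radius $c_0N^{-1/2}$;
\item from each point of $\Omega_1$, the diffusion hits $S$ by time $T=CT_*$ with probability at least $1/2$.
\end{enumerate}

This suffices. To each starting point we can assign one of the balls so that, with probability at least $1/(2en_S)$, the first visit to $S$ occurs in that ball and before $\zeta_T$. By Lemma~\ref{lem:deriv}(b) below, the laws at time $\zeta_T$ from two points in the same ball are within total variation distance $1/T+Cc_0\le1/2$. Two starting points assigned to the same ball therefore give overlap at least $1/(4en_S)$. So we may take $K=11n_S$.

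\subsection{Near a recurrent orbit}

Choose small disjoint neighborhoods $V$ of the recurrent orbits for $\vartheta_0$. We define $S$ in each of them so that, for every $\alpha>0$ and large $N$,
\begin{equation}\label{eq:local}
\sup_{y\in V}\PP_y\big(Y_t\in V\setminus S\text{ for all }t\le C_\alpha T_*\big)\le\alpha .
\end{equation}
We use the local invariant manifold theorems with parameters~\cite{SSTC}. In each case $q$ is the squared distance, in an adapted metric, to a local invariant manifold. It is bounded in $C^2$ and satisfies $|\nabla q|^2\le Cq$.

\emph{Case 1: the orbit has an unstable direction.} As in~\cite{Pem}, take the center-stable manifold. Then $b\cdot\nabla q\ge cq$ and $a:\nabla^2q\ge c$ on $V$. For a large constant $R$,
\[
\LY\log(q+R/N)\ge\frac{c(q+1/N)(q+R/N)-Cq/N}{(q+R/N)^2}\ge\frac{c}{2R}.
\]
The mean exit time from $V$ is thus $O(\log N)$, and we take $S\cap V=\emptyset$.

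\emph{Case 2: the orbit is a hyperbolic attractor.} Take the continuation of the orbit itself, so that $b\cdot\nabla q\le-cq$. Then $\LY\log q\le-c/2$ on $\{q\ge R/N\}$, and $\LY e^{c_1Nq}\le C$ on $V$ for small $c_1>0$. By the first inequality, $Y$ leaves $V$ or reaches $\{q\le R/N\}$ in mean time $O(\log N)$. By the second, with probability $1-o(1)$ it then stays in
\[
V_N=V\cap\{q\le(\log N)^2/N\}
\]
for time $N$, or until it leaves $V$. For an equilibrium take $S\cap V=V_N$. For a periodic orbit intersect $V_N$ with a local transversal, which $Y$ crosses in bounded time with probability $1-o(1)$.

\emph{Case 3: an equilibrium with one center direction and no unstable direction.} Take the center manifold. The estimates for $q$ in Case 2 still hold. The reduction theorem~\cite[Chapter 5]{SSTC}, which straightens the strong stable foliation, gives a center coordinate $\xi$, of any prescribed finite smoothness, that obeys a closed equation $\dot\xi=\gamma(\xi)$ along the ODE. On a small interval $I\supset\xi(V)$ we have $|\gamma^{(j)}|\ge c$ for some $j\le m$.

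Let $Z$ consist of the endpoints of $I$ and the zeros of $\gamma,\dots,\gamma^{(j-1)}$. Its size is bounded, by Rolle's theorem. Between consecutive points of $Z$, each of these functions is monotone and has a fixed sign. Integrating $j$ times, each time from the endpoint where the absolute value is smaller, gives
\[
|\gamma|\ge c\dist(\cdot,Z)^m .
\]
We set $S\cap V=V_N\cap\{\xi\in Z\}$.

It remains to show that $\xi(Y)$ hits $Z$, or $Y$ leaves $V$, in mean time $O(T_*)$. The process $\xi(Y)$ has drift $\gamma+O(1/N)$ and quadratic variation rate between $c/N$ and $C/N$. Consider a component $(\xi_-,\xi_+)$ of $I\setminus Z$, on which we may assume $\gamma>0$. Put $s=\xi-\xi_-$, $s'=\xi_+-\xi$ and $r=N^{-1/(m+1)}$. Let $f$ be a primitive of
\[
\frac{s}{(Rr+s)^{m+1}}+\frac1{(r+s')^m}.
\]
The $O(1/N)$ term contributes $O(r)$ to the drift of $f(\xi(Y))$. Apart from this, the contributions are as follows.
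\begin{itemize}
\item The first summand contributes at least $-CR^{-m-1}$ everywhere. Where $s\le s'$, it contributes at least $cR^{-m-1}$ if $s\le Rr/(2m)$, and at least $c-CR^{-m-1}$ otherwise.
\item The second summand contributes at least $0$ everywhere, and at least $c$ where $s'\le s$.
\end{itemize}
For large fixed $R$ the total drift is bounded below by a positive constant. The oscillation of $f$ is $O(r^{1-m})=O(T_*)$, which gives the required mean time. Markov's inequality now yields~\eqref{eq:local} in all three cases.

\subsection{Away from the recurrent orbits}

Choose smaller open neighborhoods $V'$ from which the flow stays well inside $V$ for unit time. No point of the compact set $\Omega_2\setminus\bigcup V'$ is chain recurrent. Each such point therefore has a neighborhood which every sufficiently fine pseudo-orbit visits at most once. By compactness, there is $n_0$ such that every sufficiently fine pseudo-orbit in $\Omega_2$ has at most $n_0$ terms outside $\bigcup V'$.

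For $\vartheta$ near $\vartheta_0$, with probability $1-O(Ne^{-cN})$ the diffusion follows the flow for $\vartheta_0$ this closely on every unit interval up to time $N$. Among $n_0+1$ disjoint time blocks of length $\lceil C_\alpha T_*\rceil$, it then spends one entirely in a single $V$. Apply~\eqref{eq:local} at the start of each block, with $\alpha=1/(4n_0+4)$. This proves (ii), and (i) is clear from the construction. \qed

\section{Stochastic Analysis}

We now prove Theorems~\ref{thm:main} and~\ref{thm:switch}. Since $\varepsilon\le\varepsilon_0$, the numbers $N$ and $L$ are large, $L\le N^{1/3}$, and $T\le N$. By~\eqref{eq:trap}, modifying the processes outside $\Omega_2$ changes the expectations in~\eqref{eq:main} by $O(e^{L-cN})$, while its right side is at least $\varepsilon e^{-L}$. We therefore use the unmodified processes until Section~\ref{sec:fpt}.

Put $\delta=e^{-2L}$ and $\Er=\LX-\LY$. Taylor's formula gives
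\begin{equation}\label{eq:taylor}
|\Er f(y)|\le CN^{-2}\sup_{|y'-y|\le C/N}|\nabla^3f(y')| .
\end{equation}

\subsection{Estimates over one unit of time}

The next three lemmas hold for every phase portrait. They are proved in the Appendix.

\begin{lemma}\label{lem:deriv}
Let $j\in\{1,2,3\}$, $0<t\le1$, $2\le p\le N$ and $p'=p/(p-1)$.
\begin{enumerate}[(a)]
\item For $f\in C_b^j$, we have $|\nabla^jP_tf|\le C\sum_{i=1}^j\big(P_t|\nabla^if|+e^{-N}\|\nabla^if\|_\infty\big)$.
\item For bounded Borel $f$, we have $|\nabla^jP_tf|\le C_t(Np)^{j/2}(P_t|f|^{p'})^{1/p'}$, with $C_t$ bounded away from $t=0$.
\end{enumerate}
\end{lemma}

We use this together with the elementary bound
\begin{equation}\label{eq:holder}
(P_tf^{p'})^{1/p'}\le(P_tf)^{1-1/p}\le e\,(P_tf+e^{-p})\qquad(0\le f\le1).
\end{equation}

Increments will be measured by the convex function
\[
\chi_D(z)=(D+|z|)\log(1+|z|/D)-|z|,\qquad \chi_D''(z)=\frac1{D+|z|} .
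\]
For $D\ge\delta$ it is $3L$-Lipschitz on $[-1,1]$. It also satisfies
\begin{equation}\label{eq:chi}
\chi_D(z)\ge\frac{|z|}2\log\Big(1+\frac{|z|}D\Big)\ge\frac{z^2}{2(D+|z|)},\qquad
\chi_D(z-z')\le2\chi_D(z)+2\chi_D(z').
\end{equation}

\begin{lemma}\label{lem:contract}
There is a constant $s_0\in(0,1/2)$ with the following property. If $f$ is $N$-Lipschitz, $|f|\le1$, $P_1f(y)=0$ and $D\ge\max(\delta,P_1|f|(y))$, then
\[
P_{s_0}\big[\chi_D(P_{1-s_0}f)\big](y)\le\tfrac12P_1[\chi_D(f)](y)+\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:orlicz}
Let $s_0\le s\le1$, $|f|\le1$ and $D\ge\delta$. With $H=P_s[\chi_D(f)](y)+\delta$,
\[
|\Er P_sf(y)|\le CN^{-1/2}\big(\sqrt{DH}+\sqrt L\,H\big).
\]
\end{lemma}

\subsection{The error formula}

Write $u=u_Y$ and $\tau=\tau_k$. Then $e^{-L}\le u\le1$ and $\LY u=ku-kg$. Hence
\begin{equation}\label{eq:duhamel}
u=P_tu+\int_0^tP_s(kg-ku)\,ds,\qquad P_tu\le e^tu,\qquad\int_0^1P_s(kg)\,ds\le Cu .
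\end{equation}

Call $f$ \emph{regular} if $\delta\le f\le2$ and $|\nabla^jf|\le C(NL)^{j/2}f$ for $j\le3$. By Lemma~\ref{lem:deriv}(a), $P_sf$ is then regular for $s\le1$. A regular function changes by a bounded factor over distances $C/N$, so~\eqref{eq:taylor} gives
\begin{equation}\label{eq:regular}
|\Er P_sf|\le CL^{3/2}N^{-1/2}P_sf\qquad(f\text{ regular},\ 0\le s\le1).
\end{equation}

The function $u$ is regular. Indeed, $\Sigma=\max_{0\le j\le3}\sup|\nabla^ju|/((NL)^{j/2}u)$ is finite by elliptic regularity. Differentiate the identity in~\eqref{eq:duhamel}. Use Lemma~\ref{lem:deriv}(b) and~\eqref{eq:holder} with $p=L$ for its first term, and Lemma~\ref{lem:deriv}(a) for the integral. This gives $\Sigma\le C_t+Ct\Sigma$, and a small fixed $t$ yields $\Sigma\le C$.

Thus $kg$, $ku$ and $w=kg+ku$ are regular. Put
\[
\rho=w+\int_0^1P_sw\,ds\ \ge\delta .
\]
By~\eqref{eq:duhamel},
\begin{equation}\label{eq:almost}
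P_s|P_{1-s}u-u|\le\rho\qquad(0\le s\le1).
\end{equation}

Fix a starting point $x$, for now anywhere in $\R^d$, and define
\[
Gf=\E_x\int_0^\tau f(X_t)\,dt,\qquad U=Gw=\E_x[(g+u)(X_\tau)].
\]
For bounded $f$ we have $G((k-\LX)f)=f(x)$. Taking $f=u$ gives the error formula
\begin{equation}\label{eq:error}
u_X(x)-u(x)=G(\Er u).
\end{equation}
Taking $f=P_sw$ and using~\eqref{eq:regular} gives
\[
\frac d{ds}G(P_sw)=G(\LY P_sw)\le G(kP_sw)+G|\Er P_sw|\le C\,G(P_sw).
\]
By Gronwall's lemma,
\begin{equation}\label{eq:Grho}
G\rho\le CU .
\end{equation}

\subsection{Convex test functions}

Let $\cC\subset[0,1]$ be a finite set containing $0$. It will later represent the values of $u$ in the wells. Define
\[
\Delta(z)=\delta+\dist(z,\cC),\qquad\psi''=1/\Delta,\qquad\psi(0)=\psi'(0)=0 .
\]
On $[0,1]$ we have $0\le\psi'\le\Lambda$, where $\Lambda=6L\,|\cC|$. So $\psi$ is very convex near $\cC$, but its slope is only logarithmic in $1/\delta$. For $y\in\R^d$, put
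\begin{gather*}
\bar u(y)=P_1u(y),\qquad \omega(y)=P_1|u-\bar u(y)|(y),\qquad D(y)=\Delta(\bar u(y))+\omega(y),\\
\chi^y(z)=\chi_{D(y)}(z-\bar u(y)),\qquad B(y)=P_1[\chi^y(u)](y)+L\rho(y),\\
\eta=N^{-1/2}\big(\sqrt{DB}+\sqrt L\,B\big).
\end{gather*}
Here $\delta\le D\le3$. The function $B$ measures the increment of $u(Y)$ over unit time, and $\eta$ will bound the error per unit time. Since $\Delta(z)\le D(y)+|z-\bar u(y)|$,
\begin{equation}\label{eq:convex}
\psi-\chi^y\text{ is convex on }[0,1]\text{ for every }y .
\end{equation}
Jensen's inequality and~\eqref{eq:almost} give
\begin{equation}\label{eq:jensen}
P_s[\chi^y(u)](y)\le P_s[\chi^y(P_{1-s}u)](y)+3L\rho(y)\le3B(y)\qquad(0\le s\le1).
\end{equation}

Apply $\Er$ to the identity in~\eqref{eq:duhamel} with $t=1$. Use Lemma~\ref{lem:orlicz} with $f=u-\bar u(y)$ for the first term, and~\eqref{eq:regular} for the integral. The result is
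\begin{equation}\label{eq:Eu}
|\Er u|\le C\eta .
\end{equation}

Next let $P_*=(1-s_0)^{-1}\int_{s_0}^1P_s\,ds$, and write $F_\theta=P_*[\theta(u)]$ for a function $\theta$ on $[0,1]$.

\begin{lemma}\label{lem:sub}
There is a constant $C_1$ such that, for every convex $2\Lambda$-Lipschitz function $\theta$ with $\theta(0)=0$,
\begin{equation}\label{eq:sub}
(\LX-k)F_\theta+C_1\Lambda(\eta+\rho)\ge0 .
\end{equation}
For $\theta=\psi$ the left side, which we denote by $\Theta$, is at least $B/2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:duhamel}, $|kF_\theta|\le C\Lambda ku\le C\Lambda\rho$. Fix $y$ and let $f=(\theta(u)-\theta(\bar u(y)))/(2\Lambda)$. Then $|f|\le|u-\bar u(y)|$, so Lemma~\ref{lem:orlicz} and~\eqref{eq:jensen} give $|\Er F_\theta(y)|\le C\Lambda\eta(y)$. Finally, by~\eqref{eq:almost},
\[
(1-s_0)\LY F_\theta=P_1[\theta(u)]-P_{s_0}[\theta(u)]\ge
\Big(P_1[\theta(u)]-P_{s_0}[\theta(P_{1-s_0}u)]\Big)-2\Lambda\rho .
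\]
The expression in large parentheses is nonnegative by Jensen's inequality. This proves~\eqref{eq:sub}.

By~\eqref{eq:convex}, that expression is at least as large for $\psi$ as for $\chi^y$. By Lemma~\ref{lem:contract}, its value at $y$ for $\chi^y$ is at least $\frac12(B(y)-L\rho(y))-\delta$. Increasing $C_1$ gives $\Theta\ge B/2$.
\end{proof}

Since $G((\LX-k)F_\psi)=-F_\psi(x)\le0$, the lemma and~\eqref{eq:Grho} imply
\begin{equation}\label{eq:GB}
GB\le2\,G\Theta\le C\Lambda(G\eta+U).
\end{equation}

It remains to bound $GD$. Suppose that, for some $T'$,
\begin{equation}\label{eq:GD}
GD\le CT'\Lambda(G\eta+U)\qquad\text{and}\qquad\Lambda\sqrt{(T'+L)/N}\le12\varepsilon .
\end{equation}
Then Cauchy--Schwarz and~\eqref{eq:GB} give
\[
G\eta\le N^{-1/2}\big(\sqrt{GD\cdot GB}+\sqrt L\,GB\big)\le C\Lambda\sqrt{(T'+L)/N}\,(G\eta+U).
\]
The number $G\eta$ is finite, so for small $\varepsilon_0$ it can be absorbed on the left. By~\eqref{eq:error} and~\eqref{eq:Eu}, we conclude that~\eqref{eq:GD} implies
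\begin{equation}\label{eq:close}
|u_X(x)-u(x)|\le C\Lambda\sqrt{(T'+L)/N}\;U .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We use~\eqref{eq:close} twice: first over the time $T$, and then over the full lifetime.

\emph{Step 1: comparison at time $\zeta=\zeta_T$.} Let $0\le f\le1$ be Borel. In this step only, take $k=1/T$, $g=(1+P_*f)/2$ and $\cC=\{0\}$. The function $g$ is admissible by Lemma~\ref{lem:deriv}(b) with $p=2$, because $L$ is large. We have $GD\le3T$ and $1\le U\le2$, so~\eqref{eq:GD} holds with $T'=T$. Therefore, for every starting point $y$,
\begin{equation}\label{eq:short}
\big|\E_yP_*f(X_\zeta)-\E_yP_*f(Y_\zeta)\big|\le CL\sqrt{(T+L)/N}\le\frac1{4K}.
\end{equation}

\emph{Step 2: the choice of $\cC$.} Return to the given $k$ and $g$, and let $x\in\Omega$. Let $\Pi$ be the Markov kernel $\Pi f(y)=\E_yP_*f(Y_\zeta)$, and set
\[
v(y)=\max\Big\{t\ge0:\ \Pi\big(y,\{|u-\bar u(y)|\ge t\}\big)\ge\frac1{2K}\Big\}.
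\]
Every value of $u$ is at distance at least $|\bar u(y)-\bar u(y')|/2$ from one of $\bar u(y)$ and $\bar u(y')$. Hence, if $\Pi(y,\cdot)$ and $\Pi(y',\cdot)$ have overlap at least $1/K$, then
\begin{equation}\label{eq:pair}
|\bar u(y)-\bar u(y')|\le2\max(v(y),v(y')).
\end{equation}
Applying $P_*$ cannot decrease overlap. So among any $K+1$ points of $\Omega_1$, two satisfy~\eqref{eq:pair}.

Choose points $y_1,y_2,\dots$ as follows. At stage $j$, consider those $y\in\Omega_1$ for which
\[
|\bar u(y)-\bar u(y_i)|>2v(y)+2\delta\quad\text{for all }i<j,
\]
and let $y_j$ minimize $v$ among them to within $\delta$. Stop if there are none. For $i<j$ we have $v(y_i)\le v(y_j)+\delta$, so the pair $y_i,y_j$ violates~\eqref{eq:pair}. At most $K$ points are therefore chosen. Let $\cC$ consist of $0$ and the numbers $\bar u(y_i)$. Then $\Lambda\le12KL$, and
\begin{equation}\label{eq:Delta}
\Delta(\bar u(y))\le2v(y)+3\delta\qquad(y\in\Omega_1).
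\end{equation}

\emph{Step 3: the bound on $GD$.} Put $Rf(y)=\E_y[f(X_\zeta);\zeta<\tau]$. Then $Rf-f=TR(\LX-k)f$, and $G(Rf)\le Gf$ for $f\ge0$. We claim that
\begin{equation}\label{eq:claim}
D\le CK\,(B+TR\Theta)\qquad\text{on }\Omega_1 .
\end{equation}

Fix $y\in\Omega_1$, and write $D=D(y)$. If $\omega(y)\ge D/2$, then Jensen's inequality and~\eqref{eq:chi} give $B(y)\ge\chi_D(D/2)\ge D/12$. If $D\le12\delta$, then $B(y)\ge\delta\ge D/12$. In both cases~\eqref{eq:claim} holds.

In the remaining case $\Delta(\bar u(y))\ge D/2$ and $\delta\le D/12$. Then $v(y)\ge D/8$ by~\eqref{eq:Delta}, and $\bar u(y)\ge D/8$ because $0\in\cC$. Let $f$ be the indicator of $\{|u-\bar u(y)|\ge D/8\}$. By~\eqref{eq:chi},
\[
\chi^y(u)\ge\frac D{144}\,f,\qquad\chi^y(0)\ge\frac D{144}.
\]
Also $\E_yP_*f(X_\zeta)\ge1/(4K)$, by the definition of $v$ and~\eqref{eq:short}. With $\theta=\chi^y-\chi^y(0)$, it follows that
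\begin{align*}
\frac D{576K}&\le\E_y\big[P_*[\chi^y(u)](X_\zeta);\zeta<\tau\big]+\chi^y(0)\,\PP_y(\zeta\ge\tau)\\
&=RF_\theta(y)+\chi^y(0)\\
&=P_*[\chi^y(u)](y)+TR(\LX-k)F_\theta(y).
\end{align*}
The first term is at most $3B(y)$, by~\eqref{eq:jensen}. By~\eqref{eq:convex} we can apply~\eqref{eq:sub} to $\psi-\theta$, and this gives $(\LX-k)F_\theta\le\Theta$ everywhere. This proves~\eqref{eq:claim}.

By~\eqref{eq:trap}, the complement of $\Omega_1$ contributes at most $Ce^{2L-cN}\le U$ to $GD$. Thus~\eqref{eq:claim} and~\eqref{eq:GB} give
\[
GD\le CKT\,G\Theta+U\le CKT\Lambda(G\eta+U).
\]
So~\eqref{eq:GD} holds with $T'=KT$, and~\eqref{eq:close} proves the theorem. \qed

\subsection{First-passage times and stationary distributions}\label{sec:fpt}

We now prove Theorem~\ref{thm:switch}. Write $\Gamma=\{\phi_\Gamma\le0\}$. For $e^{-L}\le\lambda\le1/2$ take
\[
\kappa=\frac1{2+2\exp\big(\sqrt N(\phi_\Gamma+1/2)\big)},\qquad k=\lambda+\kappa,\qquad g=\lambda/k .
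\]
The functions $k$ and $g$ are admissible because $L$ is large. For each process, the corresponding function $u$ equals $\lambda\E\tau_k$.

Outside $\Gamma$ we have $\kappa\le e^{-\sqrt N/2}\le\lambda^2$. A process started in $\Gamma$ stays in $\{\phi_\Gamma\le-1/2\}$ during $[1,t]$, except with probability $C(1+t)e^{-cN}$, and there $\kappa\ge1/4$. Hence $\E_y\tau_k\le C$ for $y\in\Gamma$. With $\zeta=\zeta_{1/\lambda}$, these two facts give
\[
\E\tau_k=\E(\tau_\Gamma\wedge\zeta)+O(1)
\]
for both processes. They also give $\kappa u_Y\le C\lambda$ everywhere, so that
\[
\E_x[(g+u_Y)(X_{\tau_k})]=\E_x\int_0^{\tau_k}(\lambda+\lambda u_Y+\kappa u_Y)(X_t)\,dt\le Cu_X(x).
\]
Theorem~\ref{thm:main} therefore gives $|u_X(x)-u_Y(x)|\le C\varepsilon u_X(x)$. For small $\varepsilon_0$ we obtain
\begin{equation}\label{eq:trunc}
\big|\E_x(\tau_\Gamma^X\wedge\zeta)-\E_x(\tau_\Gamma^Y\wedge\zeta)\big|\le C\varepsilon\,\E_x(\tau_\Gamma^Y\wedge\zeta)+C .
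\end{equation}
Since $\lambda\E(\tau_\Gamma\wedge\zeta)=1-\E e^{-\lambda\tau_\Gamma}$, this proves (b).

For (a), take $\lambda=e^{-L}$. By~\eqref{eq:trunc} and (R), both processes satisfy $\E(\tau_\Gamma\wedge\zeta)\le t_1:=Ce^{L/2}$ from every state. Hence $\PP(\zeta<\tau_\Gamma)\le\lambda t_1\le1/2$. Restarting the exponential clock each time it rings gives
\[
0\le\E\tau_\Gamma-\E(\tau_\Gamma\wedge\zeta)\le t_1\sum_{j\ge1}(\lambda t_1)^j\le C .
\]
So (a) follows from~\eqref{eq:trunc}.

For (c), apply Theorem~\ref{thm:main} with $3L$ in place of $L$ and with $k=e^{-3L}$. The mixing assumption gives $|u_Y-\pi_Y(g)|\le Ce^{-2L}\le C\pi_Y(g)/N$ everywhere. Hence $u_X=(1+O(\varepsilon))\pi_Y(g)$ on $\Omega$. By (R), the chain is stopped before reaching $\Omega$ with probability at most $Ae^{-3L}$, so the same estimate holds at every state. Finally, $\pi_X(g)=\pi_X(u_X)$. \qed

\section{Discussion}

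We have compared a population chain with its diffusion approximation over stretched exponential times, using only the memory of the diffusion. Near the bifurcations studied in~\cite{DG}, the diffusion remains asymptotically accurate in the window where the explicit formulas fail. The failure there comes from Laplace's method. The results have three limitations.

\begin{enumerate}
\item Proposition~\ref{prop:sharp} shows that the exponent $1/3$ is optimal for the general inequality. It does not show this for switching at a particular bifurcation. For two strategies at distance $h$ from a saddle-node, the two barriers of~\cite{DG} have order $h^{3/2}$ and differ by order $h^{7/2}$. This suggests the larger exponent $4/7$ in that case, which we do not prove.

\item We do not know whether the dependence of~\eqref{eq:eps} on $K$ and $T$ is optimal. Theorem~\ref{thm:main} allows Hopf bifurcations, homoclinic loops and chaotic attractors, but we have not estimated their memory.

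\item The noise must be nondegenerate on the trapping region. Fixation and extinction at an absorbing boundary are therefore not covered, nor are mutation probabilities that tend to zero with $N$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AM} M. Assaf and B. Meerson, \emph{WKB theory of large deviations in stochastic populations}, J. Phys. A 50 (2017); arXiv:1612.01470.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{B76} A. D. Barbour, \emph{Quasi-stationary distributions in Markov population processes}, Adv. Appl. Probab. 8 (1976).
\bibitem{B90} A. D. Barbour, \emph{Stein's method for diffusion approximations}, Probab. Theory Related Fields 84 (1990).
\bibitem{BR} F. Bouchet and J. Reygner, \emph{Generalisation of the Eyring--Kramers transition rate formula to irreversible diffusion processes}, Ann. Henri Poincar\'e 17 (2016).
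\bibitem{BS} C. Br\"autigam and M. Smerlak, \emph{Diffusion approximations in population genetics and the rate of Muller's ratchet}, arXiv:2111.13344.
\bibitem{BDF} A. Braverman, J. G. Dai and X. Fang, \emph{High-order steady-state diffusion approximations}, arXiv:2012.02824.
\bibitem{Conley} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}, AMS, 1978.
\bibitem{DG} L. DeVille and M. Galiardi, \emph{Finite-size effects and switching times for Moran dynamics with mutation}, arXiv:1512.06886.
\bibitem{DSS} C. R. Doering, K. V. Sargsyan and L. M. Sander, \emph{Extinction times for birth-death processes: exact results, continuum asymptotics, and the failure of the Fokker--Planck approximation}, Multiscale Model. Simul. 3 (2005).
\bibitem{EL} K. D. Elworthy and X.-M. Li, \emph{Formulae for the derivatives of heat semigroups}, J. Funct. Anal. 125 (1994).
\bibitem{EK} \emph{The Eyring--Kramers formula for non-Gibbsian diffusions in a double-well potential}, arXiv:2612.22087.
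\bibitem{FK} X. Fang and Y. Koike, \emph{From $p$-Wasserstein bounds to moderate deviations}, arXiv:2205.13307.
\bibitem{Gurvich} I. Gurvich, \emph{Diffusion models and steady-state approximations for exponentially ergodic Markovian queues}, Ann. Appl. Probab. 24 (2014).
\bibitem{HGTT} P. H\"anggi, H. Grabert, P. Talkner and H. Thomas, \emph{Bistable systems: master equation versus Fokker--Planck modeling}, Phys. Rev. A 29 (1984).
\bibitem{Kurtz} T. G. Kurtz, \emph{Strong approximation theorems for density dependent Markov chains}, Stochastic Process. Appl. 6 (1978).
\bibitem{LMS} C. Landim, D. Marcondes and I. Seo, \emph{A resolvent approach to metastability}, J. Eur. Math. Soc. 27 (2025).
\bibitem{Moran} P. A. P. Moran, \emph{Random processes in genetics}, Proc. Cambridge Philos. Soc. 54 (1958).
\bibitem{Nowak} M. A. Nowak, \emph{Evolutionary Dynamics}, Harvard University Press, 2006.
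\bibitem{OC} C. A. O'Cinneide, \emph{Entrywise perturbation theory and error analysis for Markov chains}, Numer. Math. 65 (1993).
\bibitem{Pardoux} \'E. Pardoux, \emph{Moderate deviations and extinction of an epidemic}, Electron. J. Probab. 25 (2020).
\bibitem{Pem} R. Pemantle, \emph{Nonconvergence to unstable points in urn models and stochastic approximations}, Ann. Probab. 18 (1990).
\bibitem{Prod} A. Prodhomme, \emph{Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales}, arXiv:2010.06861.
\bibitem{SSTC} L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev and L. O. Chua, \emph{Methods of Qualitative Theory in Nonlinear Dynamics, Part I}, World Scientific, 1998.
\end{thebibliography}

\appendix

\section{Details of the proofs}

\subsection{Derivatives of the semigroup: Lemma~\ref{lem:deriv}}

Write $dY=b\,dt+N^{-1/2}\sigma\,dW$ with $\sigma=a^{1/2}$. Let $Y^{(i)}$ be the $i$th derivative of $Y$ with respect to its starting point, and put
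\[
V=1+|Y^{(1)}|^{12}+|Y^{(2)}|^6+|Y^{(3)}|^4 .
\]
By the variational equations, $V$ has drift $O(V)$ and quadratic variation rate $O(V^2/N)$. It\^o's formula gives $\E V_t^p\le\exp(C(p+p^2/N))$ for $t\le1$ and $p\ge1$. So every fixed polynomial in the $Y^{(i)}_t$ has $L^{2N}$ norm at most $C$. Part (a) follows from the chain rule, H\"older's inequality and~\eqref{eq:holder} with $p=N$.

For (b), use the Bismut--Elworthy--Li formula~\cite{EL}:
\[
\nabla P_tf=\E[f(Y_t)I_t],\qquad I_t=\frac{\sqrt N}t\int_0^t\big(\sigma^{-1}(Y_s)Y^{(1)}_s\big)^{\mathsf T}dW_s .
\]
The Burkholder--Davis--Gundy constant for continuous martingales in $L^p$ is $O(\sqrt p)$. Hence $I_t$ and its first two derivatives in the starting point have $L^{2p}$ norm at most $C_t\sqrt{Np}$. Put $h=P_{t/2}f$. Differentiating $\nabla P_tf=\E[h(Y_{t/2})I_{t/2}]$ gives
\[
|\nabla^jP_tf|\le\sum_{i<j}\E\big[|\nabla^ih|(Y_{t/2})\,Z_i\big],\qquad\|Z_i\|_p\le C_t\sqrt{Np}.
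\]
By induction on $j$, and by Jensen's inequality for $i=0$, the $L^{p'}$ norm of $\nabla^ih(Y_{t/2})$ is at most $C_t(Np)^{i/2}(P_t|f|^{p'})^{1/p'}$. H\"older's inequality finishes the proof. \qed

\subsection{Entropy contraction: Lemma~\ref{lem:contract}}

We use the semigroup interpolation of Bakry and \'Emery; see~\cite{BGL}. Let $h\ge\delta$ be bounded and $N$-Lipschitz. Put $h_t=P_{1-t}h$ and
\[
\mathcal H(t)=P_t(h_t\log h_t)(y)-h_0(y)\log h_0(y),\qquad
\mathcal H'(t)=\frac1{2N}P_t\Big(\frac{\nabla h_t\cdot a\nabla h_t}{h_t}\Big)(y).
\]
For $t\le t'<1$, Lemma~\ref{lem:deriv}(a) and Cauchy--Schwarz give
\[
\frac{|\nabla h_t|^2}{h_t}\le CP_{t'-t}\Big(\frac{|\nabla h_{t'}|^2}{h_{t'}}\Big)+\frac{CN^2e^{-2N}}\delta .
\]
Thus $\mathcal H'(t)\le C\mathcal H'(t')+\delta$. Averaging over $t'\in[1/2,1)$ and integrating in $t$, we get
\begin{equation}\label{eq:ent}
\mathcal H(s)\le Cs\,(\mathcal H(1)+\delta)\qquad(s\le1/2).
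\end{equation}

Apply this to $h^\pm=D+f^\pm$, where $f^\pm$ are the positive and negative parts of $f$. Both have the same mean $D'=h_0^\pm(y)\in[D,2D]$. The entropy of a positive random variable $h$ is the minimum over $z>0$ of $\E[h\log(h/z)-h+z]$, attained at $z=\E h$. Taking $z=D$ shows that
\[
\mathcal H^\pm(1)\le P_1[\chi_D(f^\pm)](y).
\]
Taking $z=D'$ at time $s$, and comparing second derivatives by $1/h\ge1/(2D+2|h-D'|)$, shows that
\[
\mathcal H^\pm(s)\ge\tfrac12P_s[\chi_D(h^\pm_s-D')](y).
\]
Since $P_{1-s}f=(h_s^+-D')-(h_s^--D')$, inequalities~\eqref{eq:chi} and~\eqref{eq:ent} give
\[
P_s[\chi_D(P_{1-s}f)](y)\le Cs\big(P_1[\chi_D(f)](y)+\delta\big).
\]
Choose $s_0$ with $Cs_0\le1/2$. \qed

\subsection{The error per unit time: Lemma~\ref{lem:orlicz}}

Fix $y'$ with $|y'-y|\le C/N$, and a partial derivative $\partial$ of order three. By Lemma~\ref{lem:deriv}(b) and duality,
\[
\partial P_sf(y')=\E_{y'}[f(Y_s)Z],\qquad\|Z\|_p\le C(Np)^{3/2}\quad(2\le p\le N),
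\]
for a random variable $Z$ that does not depend on $f$. Put $\Xi=c|Z|^{2/3}/N$, with $c$ so small that $\|\Xi\|_p\le e^{-3}p$. Then $\PP(\Xi>p)\le e^{-3p}$ for $2\le p\le N$. It follows that $\E[e^{\Xi\wedge N}\Xi^3]\le C$.

Abbreviate $f=f(Y_s)$, and let $l=\log(1+|f|/D)$, so that $l\le3L\le N$. By~\eqref{eq:chi},
\[
|f|\,\Xi^{3/2}\le C\sqrt L\,\chi_D(f)\quad\text{if }\Xi\le l,\qquad\qquad
f^2\le2De^{\Xi\wedge N}\chi_D(f)\quad\text{if }\Xi>l .
\]
Using Cauchy--Schwarz on the second event, we obtain
\[
|\partial P_sf(y')|\le CN^{3/2}\big(\sqrt{DH'}+\sqrt L\,H'\big),\qquad H'=P_s[\chi_D(f)](y').
\]

Finally, apply Lemma~\ref{lem:deriv}(b) and~\eqref{eq:holder} with $p=N$ to $h=\chi_D(f)/(3L)\in[0,1]$. This gives $|\nabla P_sh|\le CN(P_sh+e^{-N})$. Integrating from $y$ to $y'$ shows that $H'\le CH$. The lemma now follows from~\eqref{eq:taylor}. \qed

\subsection{The example: Proposition~\ref{prop:sharp}}

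On $[-1,1]$ take
\[
\beta_1=1-x/2,\qquad\beta_{-1}=3+x/2,\qquad\beta_2=1,
\]
so that $b=-x$ and $a=8$. Extend the rates to $\R$, and take $\Omega=[-1/2,1/2]$ with $\Omega_2\subset(-1,1)$. Two diffusions driven by the same noise approach each other at rate one while in $\Omega_2$. By~\eqref{eq:trap} and Lemma~\ref{lem:deriv}(b), the laws from any two points of $\Omega_1$ are within total variation distance $o(1)$ after time $1+\log N$. As $e^{-1/4}>1/2$, the diffusion has memory $(2,4\log N)$.

Put $\theta=\nu N^{-1/3}$, so that $L=7N\theta^2$, and let
\[
h(x)=e^{N\theta x-L},\qquad k=e^{-L}+\frac h{2+2h}.
\]
Then $|k^{(j)}|\le(N\theta)^jk$ for $j\le3$. It follows that $k$ and $g=e^{-L}/k$ are admissible.

On $[-1,1]$ we have
\[
\LX e^{Nzx}=N\big(H(z)-x\sinh z\big)e^{Nzx},\qquad H(z)=4z^2+z^3+O(z^4).
\]
If $\dot z=\sinh z$, then $\exp(Nz_tX_t-N\int_0^tH(z_s)\,ds)$ is a martingale until $X$ leaves $\Omega_2$. For $Y$, replace $\sinh z$ by $z$ and $H(z)$ by $4z^2$. Let $t_0=(\log N)^2$, and solve backwards from $z_t=j\theta$, where $j=1,2$. By~\eqref{eq:trap}, uniformly for $y\in\Omega_1$ and $t\in[t_0,2t_0]$,
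\[
\E_ye^{jN\theta Z_t}=\exp\big(2j^2N\theta^2+c_Zj^3\nu^3/3+o(1)\big),
\]
where $Z\in\{X,Y\}$, $c_X=1$ and $c_Y=0$. Consequently, with $\kappa_Z=\frac12\exp(-5N\theta^2+c_Z\nu^3/3)$,
\[
\E_yk(Z_t)=(1+o(1))\kappa_Z,\qquad\E_yk(Z_t)^2=O(e^{-6N\theta^2})=o(\kappa_Z/t_0).
\]

For $t\ge2t_0$, the density of $\tau=\tau_k^Z$ at $t$ is
\[
\E[k(Z_t);\tau>t-t_0]-\int_{t-t_0}^t\E[k(Z_s)k(Z_t);\tau>s]\,ds .
\]
Condition the first term at time $t-t_0$. In the second, enlarge the event to $\{\tau>t-2t_0\}$, condition at time $t-2t_0$, and use Cauchy--Schwarz. Now integrate over $t\ge2t_0$. Paths that are outside $\Omega_1$ at a conditioning time contribute $o(1)$, by~\eqref{eq:trap} and $k\ge e^{-L}$. We obtain, uniformly for $y\in\Omega$,
\[
\PP_y(\tau>2t_0)=(1+o(1))\,\kappa_Z\,\E_y\tau+o(1).
\]
For $y=0$ the martingale also gives $\E_0k(Z_t)\le C\kappa_Z$ for all $t\le2t_0$, so the left side tends to one. Hence $\E_0\tau_k^Z\sim1/\kappa_Z$, and the ratio of the two means tends to $e^{-\nu^3/3}$.

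Finally, $u_Z=e^{-L}\E\tau_k^Z$. The last display gives $u_Y\le(1+o(1))u_Y(0)$ on $\Omega$, and $X_{\tau_k}\in\Omega$ except with probability $O(e^{-cN})$ when $X_0=0$. So the expectation in~\eqref{eq:main} has order $u_Y(0)$. Since $\varepsilon$ has order $\nu^3$, both sides of~\eqref{eq:main} have order $\nu^3u_Y(0)$ for small $\nu$ and large $N$. \qed

\end{document}
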